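\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{PROPOSITION}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lV}{\lambda^V}
\newcommand{\lM}{\lambda^M}
\DeclareMathOperator{\med}{med}

\title{\Large\bf How Much Will a Loss-averse Consumer Pay in Advance?\\
\large Optimal Posted Prices under Reference Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlist{noitemsep}
\onehalfspacing
\maketitle

\centerline{\bf ABSTRACT}
\medskip
\noindent
\citet{lin} finds the best pair of advance and spot prices for a consumer who has two possible values, linear loss utility, and a reference that resets at each decision. This paper keeps those preferences and allows any bounded value distribution and any random posted-price policy. With two stages and a seller who observes the value in the spot market, the best commitment is a price floor or a one-parameter rationing rule. If the seller may commit to arbitrarily many pricing rounds, the supremum of his profit is an iterated expectile of the value, multiplied by one plus the coefficient of loss aversion in consumption. When the consumer is loss-averse in money, one sequence of policies approaches this supremum without observing her signals and without using her prior, learning process or coefficients. An informed seller who cannot commit earns exactly the iterated expectile.

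\clearpage

\section{Introduction}

A traveler who is considering a trip can book today or keep watching the fare. While she waits, she learns how much the trip is worth to her. The airline does not stand still either: the fare may change many times, and the seats may run out. If the traveler measures outcomes against her expectations, waiting exposes her to two kinds of loss. She may pay more than she expected, and she may miss a trip that she expected to take.

\citet{lin} analyzes this decision for a consumer with the preferences of \citet{KR06,KR09} whose reference follows her latest beliefs. The value $\omega$ is $H$ with probability $q$ and $L$ otherwise, and the seller commits to one advance price and one spot price. With loss-aversion coefficients $\lV$ for consumption and $\lM$ for money, Lin's main result (Proposition 2 there) gives the spot price $H$ and the advance price
\begin{equation}\label{eq:lin}
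\min\Big\{\frac{\E[\omega]+q\lM H+(1-q)\lV L}{1+q\lM},\ \ \E[\omega]+q(1-q)(\lV L+\lM H)\Big\}.
\end{equation}
Loss aversion thus lifts the price above the expected value. This leaves a natural question: how much can the seller earn when neither the value distribution nor his price policy is restricted in this way?

I answer it for bounded values, keeping Lin's preferences and solution concept. The first result also keeps the two stages. The seller may commit to any spot policy, which may be random and may depend on the realized value. Proposition \ref{prop:two} reduces this problem to two explicit maximizations in one variable each. If $\lV\le\lM$, a price floor is optimal. If $\lM=0$, it is best to open the spot market on the toss of a fair coin. Some such enlargement of the policy space is needed. For an atomless distribution and small equal coefficients, no pair of fixed prices earns even $\E[\omega]$ (Remark \ref{rem:fixed}).

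The second and main result lets the consumer learn over finitely many dates and lets the seller commit to as many pricing rounds as he likes. Proposition \ref{prop:many} shows that the supremum of his profit is exactly
\[
(1+\lV)\,\E[e_0],
\]
where $e_0$ is an iterated expectile of $\omega$, determined by $\lM$ and the learning process. No policy earns more, even if the seller sees all of the consumer's signals. If $\lM>0$, he can approach this profit without seeing any of them. The price simply follows a random walk with a slight downward drift, and a clearance sale takes place at the end. One sequence of such policies works for every prior, every learning process and all coefficients with $\lM>0$. In Lin's two-state environment the supremum is
\begin{equation}\label{eq:twostate}
(1+\lV)\,\frac{\E[\omega]+q\lM H}{1+q\lM},
\end{equation}
so a pair of fixed prices is optimal among all policies if and only if $\lV=0$.

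These formulas also measure the value of commitment, which Lin shows to be positive with two states and $\lV>0$. An informed seller who cannot commit earns exactly $\E[e_0]$ (Proposition \ref{prop:flex}). With unrestricted rounds, commitment therefore multiplies the attainable profit by $1+\lV$.

The paper builds on two lines of work. The first shows that a seller can gain from exposing a loss-averse buyer to risk. \citet{HK} and \citet{hancart} study random prices, \citet{rosato} limited availability, \citet{BRW} descending auctions, and \citet{BR} random reserve prices. \citet{KM} study advance selling with a fixed reference. I borrow from this literature the idea that the threat of a stock-out creates attachment. Here, however, the reference resets after every price draw, so only the risk that still lies ahead affects a decision.

The second line concerns surplus extraction from buyers who do not maximize expected utility. \citet{AZZ} and \citet{RS} show that dynamic randomization can remove nearly all information rents. \citet{ZZ} do so with repeated small binary risks and without knowledge of the type distribution, and they include an example with narrow bracketing and news utility. The principle that a long chain of first-order risks removes rents belongs to these papers, and my random walk is an instance of it. The benchmark in \citet{AZZ} and \citet{ZZ} is the full surplus, here $\E[\omega]$, from a buyer who knows her value and reports it to a mechanism. Proposition \ref{prop:many} uses only posted prices and allows private learning. It reaches a profit above $\E[\omega]$ whenever $\lV>0$, and it proves a matching upper bound for posted prices. Finally, the compounding of first-order risk premia under gradual resolution is known from \citet{dillenberger} and \citet{AD}.

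Section \ref{sec:model} sets out the model. Section \ref{sec:results} derives the consumer's cutoff and the two pricing results. Section \ref{sec:commit} compares commitment with flexibility. Section \ref{sec:further} examines gradual learning and the case $\lM=0$, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{The Game Form}

A risk-neutral seller (he) with zero cost faces a consumer (she) who wants one unit. Her value $\omega\in[0,H]$ has mean $\mu>0$ and survival function $S(t)=\Pr(\omega>t)$.

There are \emph{dates} $d=0,\dots,m$. At the start of date $d$ she observes a signal $\theta_d$, which takes values in a standard Borel space. The joint distribution of the signals is arbitrary, and $\omega$ is a function of $(\theta_0,\dots,\theta_m)$. Each date consists of a finite, positive number of \emph{rounds}. A round runs as follows:
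\begin{enumerate}
\item The seller posts a price $p\in[0,\infty]$, where $\infty$ means that the good is unavailable.
\item The consumer buys at $p$, after which she has no further decisions, or she waits.
\end{enumerate}
The good is delivered after date $m$, and nobody discounts.

A \emph{policy}, to which the seller commits at the outset, fixes the number of rounds. It also gives, for each round, the distribution of a public message that includes the price. If the seller is \emph{informed}, this distribution may depend measurably on the earlier messages and on the signals received so far. A policy is \emph{blind} if it does not depend on the signals. For convenience, signals and messages continue to be drawn after a purchase.

The \emph{two-stage game} has $m=1$, an uninformative $\theta_0$, $\theta_1=\omega$, and one round per date. Its prices are the advance price $p_1$ and the spot price $p_2$. \citet{lin} studies this game with two values and constant prices, and introduces the informed seller in Section 4 of that paper.

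\subsection{The Consumer's Preference}

An outcome is a pair $(X,T)$. The consumption value $X$ is $\omega$ if she buys and $0$ otherwise, and $T\ge0$ is her payment. She evaluates a lottery $F$ over outcomes against a reference distribution $G$ by
\[
U(F|G)=\E\big[X-T-\lV(X'-X)^+-\lM(T-T')^+\big],
\]
where $(X,T)\sim F$ and $(X',T')\sim G$ are independent and $\lV,\lM\ge0$. This is Lin's utility function, and the next assumption is Lin's as well.

\begin{assumption}\label{as:recent}
In every round, the reference distribution is the distribution of outcomes under the consumer's plan, conditional on everything she has seen, including the current price.
\end{assumption}

\subsection{Solution Concept}

Fix a round, a history, and her behavior in later rounds. Buying gives a lottery $F_1$ and waiting gives a lottery $F_0$. A \emph{plan} is a probability $\pi$ of buying now, and it generates $F_\pi=\pi F_1+(1-\pi)F_0$. It is \emph{credible} if every action that it uses maximizes $U(\cdot|F_\pi)$.

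\begin{defn}
Behavior is a \textbf{personal equilibrium} (PE) if the plan at each history is credible. It is a \textbf{preferred personal equilibrium} (PPE) if, at each history and given later behavior, the plan maximizes $U(F_\pi|F_\pi)$ among credible plans. Ties go to the larger $\pi$.
\end{defn}

This is the backward construction used by \citet{lin}. The consumer follows the PPE throughout. By Lemma \ref{lem:median} below and backward induction, the PPE exists and is unique under every policy.

\section{Consumer Behavior and Optimal Pricing}\label{sec:results}

\subsection{The Cutoff Price}

Consider any round, and let $(X,T)$ be the outcome of waiting. Put $s(t)=\Pr(X>t)$ and $r(t)=\Pr(T>t)$. In this subsection all probabilities, including $S$ and $\mu$, are conditional on the history. Integrals without limits are over $t\in[0,\infty)$. For $p\ge0$, define
\begin{align}
\Delta_1(p)&=\mu-p+\int\big[r-s+\lV S(S-s)\big]+\lM\int_p^\infty r,\label{eq:D1}\\
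\Delta_0(p)&=\mu-p+\int\big[r-s+\lV s(S-s)+\lM r(1-r)\big]-\lM\int_0^p(1-r),\label{eq:D0}\\
P&=\mu+\int\big[r-s+\lV s(1-s)-\lV S(1-S)+\lM r(1-r)\big].\label{eq:P}
\end{align}
The first two are her gains from buying at $p$ when she plans to buy and when she plans to wait. Let $C$ be the root of $\Delta_1$ and $N$ the root of $\Delta_0$. Buying is credible when $p\le C$, waiting is not credible when $p<N$, and the plan to buy is weakly preferred when $p\le P$.

\begin{lemma}\label{lem:median}
The roots are unique and satisfy $0\le N\le C$. In the PPE, the consumer buys if $p<N$ or $p\le\min\{C,P\}$, and she waits otherwise. Her cutoff is thus the median of $N$, $P$ and $C$. In no PE does she buy with positive probability at a price above $C$.
\end{lemma}

In the very last round, $N\le P=\omega\le C$, so she buys exactly when $p\le\omega$. The threshold $N$ plays no part in \eqref{eq:lin}, but in general it can determine the optimal price.

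For a bounded random variable $Y$, let $e(Y)$ be the unique solution of
\begin{equation}\label{eq:expectile}
e(Y)=\E[Y]+\lM\,\E\big[(Y-e(Y))^+\big].
\end{equation}
This is the expectile of $Y$ at level $(1+\lM)/(2+\lM)$ \citep{NP}. It is also the certainty equivalent of a random cost $Y$ under the disappointment aversion of \citet{gul} with linear utility.

\begin{lemma}\label{lem:expectile}
The consumer accepts every price $p\le e(T)-\lV\E[\omega-X]$. If $X=\omega$ almost surely, she accepts $p$ if and only if $p\le e(T)$.
\end{lemma}

\subsection{Optimal Pricing in Two Stages}

Consider the two-stage game with an informed seller and $\lV+\lM>0$. Order the states from the highest value down, splitting atoms at random. This gives a \emph{rank} $z$ that is uniform on $[0,1]$ and satisfies $\{\omega>t\}=\{z<S(t)\}$ almost surely. Two families of spot policies matter.

\paragraph{Price floors.} For $c\in[0,1]$, the seller charges $p_2=\omega$ if $z<c$ and withholds the good otherwise. When there are no atoms, this is a promise never to price below a floor. Here $r=s=f_c:=\min\{S,c\}$, and the thresholds $C$ and $P$ are given by
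\begin{align*}
C_c&=\mu+\lV\int S(S-f_c)+\lM\int_{C_c}^\infty f_c,\\
P_c&=\mu+\int\big[(\lV+\lM)f_c(1-f_c)-\lV S(1-S)\big].
\end{align*}

\paragraph{Band rationing.} Let
\[
\beta=\frac{\lM}{\lV+2\lM},\qquad \rho=\frac{\lV+2\lM}{2(\lV+\lM)},\qquad h(s)=\max_{0\le r\le s}\{r-s+\lM r(1-r)\}.
\]
The maximum is at $r=\min\{s,\bar c\}$, where $\bar c=(1+\lM)/(2\lM)$, or $\bar c=\infty$ if $\lM=0$. For $\kappa\in[\beta,1]$, the seller always serves the ranks in $[0,\beta]\cup[\kappa,\kappa+\beta]$. At any other rank he withholds the good with probability $\rho$. Then $s$ equals
\[
s_\kappa=S-\rho\,\med\{(S-2\beta)^+,\ \kappa-\beta,\ (S-\beta)^+\},
\]
where $\med$ denotes the median. Let $N_\kappa$ be the unique root of
\begin{equation}\label{eq:G}
G_\kappa(p)=\mu-p+\lV\int s_\kappa(S-s_\kappa)-\lM\int_0^p(1-s_\kappa)^2+\int_p^\infty h(s_\kappa).
\end{equation}
Among the states served, those of lowest rank, up to total probability $\bar c$, are charged $\omega$. Any others are charged $\min\{\omega,N_\kappa\}$. If $\lM\le1$, every state served is charged $\omega$.

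\begin{proposition}\label{prop:two}
In the two-stage game with $\lV+\lM>0$, the supremum of profit over all policies of an informed seller is
\[
\Pi_2=\max\Big\{\max_{c\in[0,1]}\min\{C_c,P_c\},\ \max_{\kappa\in[\beta,1]}N_\kappa\Big\}.
\]
The first term is attained by a price floor with $p_1=\min\{C_c,P_c\}$. The second is approached by band rationing with $p_1$ just below $N_\kappa$.
\end{proposition}

The two families work in different ways. A floor makes the plan to wait unattractive, because it concentrates consumption and spending in the best states. Rationing makes that plan impossible to keep. It leads the consumer to expect the good often enough that she would rather secure it at once.

\begin{corollary}\label{cor:regimes}
In Proposition \ref{prop:two}:
\begin{itemize}
\item[(i)] If $\lV\le\lM$, a price floor is optimal.
\item[(ii)] If $\lM=0$, then $\Pi_2=\mu+\frac{\lV}{4}\E[\min\{\omega,\omega'\}]$, where $\omega'$ is an independent copy of $\omega$. It is approached by offering $p_2=\omega$ with probability $1/2$ in every state.
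\end{itemize}
\end{corollary}

With two values $0<L<H$, Lin's spot price acts as the floor $c=q$. Then $P_q$ is the second term of \eqref{eq:lin}, and $C_q$ is the first term if $H\ge(1+\lV)L$.\footnote{If $H<(1+\lV)L$, then $C_q=\mu+(1-q)\lV L$, in agreement with the corresponding branch of Lin's PE constraint. The comparisons with fixed prices made here cover both cases.} This floor need not be the best one, as the example in Section \ref{sec:commit} shows. With a continuum of values, fixed prices can lose the premium altogether.

\begin{remark}\label{rem:fixed}
Fix an atomless distribution of $\omega$. If $\lV=\lM$ is positive and small enough, every pair of constant prices in the two-stage game earns less than $\mu$.
\end{remark}

\subsection{Optimal Pricing with Many Rounds}

Now allow any learning process and any number of rounds. Define the \emph{iterated expectile} by
\[
e_m=\omega,\qquad e_d=e(e_{d+1}\mid\theta_0,\dots,\theta_d)\quad\text{for } d<m,
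\]
where \eqref{eq:expectile} is applied to the conditional distribution.

For an integer $k\ge2$, the \emph{random-walk policy} $\mathcal R_k$ moves the price in ticks of size $k^{-3}$.
\begin{enumerate}
\item At each date the price opens at $k$. From one round to the next it rises by a tick with probability $k/(2k+1)$ and otherwise falls by a tick.
\item The walk \emph{closes} in the first round in which the price is $0$, or is $1/k$ above its lowest level so far on that date, or has made $3k^6$ moves. The closing price is still offered.
\item At a date $d<m$, the good is then unavailable until the next date.
\item At date $m$, a \emph{clearance} follows. While the price is positive, the good is withdrawn permanently with probability $1/k$ and is otherwise offered one tick lower in the next round. There is no offer after price $0$.
\end{enumerate}
This policy is blind, and it involves none of $\lV$, $\lM$, $H$ and the signal distribution.

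\begin{proposition}\label{prop:many}
For every learning process and all $\lV,\lM\ge0$, the supremum of an informed seller's profit over all policies, with any finite number of rounds, is
\[
\Pi_\infty=(1+\lV)\,\E[e_0].
\]
More precisely:
\begin{itemize}
\item[(i)] Under every policy and in every PE, a price accepted at date $d$ is at most $(1+\lV)e_d$, and expected profit is at most $\Pi_\infty$.
\item[(ii)] If $\lM>0$ and $k\ge\max\{2,1/\lM,(1+\lV)H\}$, the blind policy $\mathcal R_k$ earns at least $\Pi_\infty-K/k$, where $K$ depends only on $m,H,\lV,\lM$.
\item[(iii)] An informed seller can approach $\Pi_\infty$ with one round at each date $d<m$. If $\lM>0$, then with $j+1$ rounds at date $m$ he can earn
\[
\Big[1+\lV-\lV\Big(\frac{\lV}{\lV+\lM}\Big)^{j}\Big]\E[e_0].
\]
\end{itemize}
\end{proposition}

With Lin's two values and information structure, $e_0=(\mu+q\lM H)/(1+q\lM)$, which gives \eqref{eq:twostate}. If $\lV=0$, this equals \eqref{eq:lin}. If $\lV>0$, it is strictly above $C_q$, and hence above the best profit from fixed prices.

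\paragraph{Why does she not wait for the price to fall?}
Under $\mathcal R_k$ the price is very likely to reach zero, and the consumer would like to bind herself to wait. But once the price is low enough, she foresees that she would accept the next one. Waiting then only replaces a sure payment with a small gamble, and her aversion to monetary loss outweighs the drift. This reasoning needs an anchor, namely that she would accept any closing price that can still arise. The anchor holds up to a level that depends on her own information, so each type buys close to that level. The stock-out risk in the clearance raises the level by the factor $1+\lV$.

\section{Commitment vs Flexibility}\label{sec:commit}

Suppose now that the seller is informed but cannot commit. The number of rounds is fixed. In each round he posts a price that maximizes his expected profit, and the consumer follows the PPE given subsequent play.

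\begin{proposition}\label{prop:flex}
Without commitment, it is an equilibrium for an informed seller to post $e_d$ in every round of date $d$. In every equilibrium his expected profit is $\E[e_0]$, for any number of rounds.
\end{proposition}

A flexible seller always trades in the end when the value is positive. The consumer therefore never fears going without the good, and $\lV$ drops out.

\begin{corollary}\label{cor:commit}
For an informed seller:
\begin{itemize}
\item[(i)] The supremum $\Pi_\infty$ is exactly $1+\lV$ times the profit without commitment.
\item[(ii)] In the two-stage game with $\omega$ positive and not constant, commitment is strictly more profitable than flexibility if and only if $\lV>0$.
\end{itemize}
\end{corollary}

Part (ii) extends Proposition 4 of \citet{lin} beyond two states. By Remark \ref{rem:fixed}, it would be false if the seller could commit only to constant prices.

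\paragraph{An example.} Let $L=1$, $H=2$, $q=3/4$ and $\lV=\lM=1$, so that $\mu=1.75$. For $c\le3/4$, we have $C_c=53/16-7c/4$ and $P_c=25/16+4c(1-c)$. For $c>3/4$, we have $C_c<2$. The best floor is therefore $c=7/16$. It can be implemented blindly, by offering the spot price $H$ with probability $7/12$. The profits are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
No commitment (Proposition \ref{prop:flex}) & $13/7\approx1.86$\\
Fixed prices \citep{lin} & $2$\\
Best two-stage policy (Proposition \ref{prop:two}) & $163/64\approx2.55$\\
Supremum with many rounds (Proposition \ref{prop:many}) & $26/7\approx3.71$\\
\hline
\end{tabular}
\end{center}

\section{Further Analysis}\label{sec:further}

\subsection{Gradual Learning}

Each informative date can add a premium to $e_0$. The next remark carries the compounding effect studied by \citet{AD} over to prices.

\begin{remark}\label{rem:gradual}
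Let $\lM>0$, and let $\omega\in\{L,H\}$ with a rational $q\in(0,1)$. There are learning processes with uninformative $\theta_0$ for which $e_0$ is arbitrarily close to $H$.
\end{remark}

For such processes, $\Pi_\infty$ is close to $(1+\lV)H$, however unlikely the high state is.

\subsection{A Consumer without Monetary Loss Aversion}

The condition $\lM>0$ in Proposition \ref{prop:many}(ii) cannot be dropped, even if the blind policy is tailored to the parameters.

\begin{remark}\label{rem:necessary}
Let $\lM=0$ and $m=0$. Let $\omega$ be $H$ with probability $q\in(0,1)$ and $L$ otherwise, where $0<(1+\lV)L<H$. Every blind policy earns at most
\[
\Pi_\infty-\min\big\{q\,[H-(1+\lV)L],\ (1-q)(1+\lV)L\big\}.
\]
\end{remark}

\section{Concluding Remarks}\label{sec:end}

With unrestricted rounds, the two kinds of loss aversion play separate roles. Aversion to monetary loss turns the expected value into an iterated expectile, and it lets the seller dispense with information about the consumer. Aversion to consumption loss multiplies the result by $1+\lV$, but only if the seller can commit.

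The random-walk policy uses many rounds. It relies on a consumer who foresees her own behavior in all of them and whose reference resets every time. Proposition \ref{prop:many} is therefore best read as the exact limit of what posted prices can achieve under Assumption \ref{as:recent}. I have not determined the best policy for a fixed number of rounds above two, or the best blind two-stage policy for a general distribution.

\begin{thebibliography}{99}
\bibitem[Ahn et~al.(2026)]{AZZ} Ahn, D.~S., Mengxi Zhang, and Mu Zhang (2026). Mechanism design beyond expected utility: Dynamic (in)consistency and full surplus extraction. arXiv:2612.38125.
\bibitem[Artstein-Avidan and Dillenberger(2015)]{AD} Artstein-Avidan, S. and D.~Dillenberger (2015). Dynamic disappointment aversion. Working paper.
\bibitem[Balzer and Rosato(2025)]{BR} Balzer, B. and A.~Rosato (2025). Never say never: Optimal exclusion and reserve prices with expectations-based loss-averse buyers. \emph{Journal of Economic Theory} 228, 106045.
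\bibitem[Balzer et~al.(2022)]{BRW} Balzer, B., A.~Rosato, and J.~von Wangenheim (2022). Dutch vs.\ first-price auctions with expectations-based loss-averse bidders. \emph{Journal of Economic Theory} 205.
\bibitem[Dillenberger(2010)]{dillenberger} Dillenberger, D. (2010). Preferences for one-shot resolution of uncertainty and Allais-type behavior. \emph{Econometrica} 78, 1973--2004.
\bibitem[Gul(1991)]{gul} Gul, F. (1991). A theory of disappointment aversion. \emph{Econometrica} 59, 667--686.
\bibitem[Hancart(2022)]{hancart} Hancart, N. (2022). Working paper, as described in \citet{BR}.
\bibitem[Heidhues and K\H{o}szegi(2014)]{HK} Heidhues, P. and B.~K\H{o}szegi (2014). Regular prices and sales. \emph{Theoretical Economics} 9, 217--251.
\bibitem[Karle and M\"oller(2020)]{KM} Karle, H. and M.~M\"oller (2020). Selling in advance to loss averse consumers. \emph{International Economic Review} 61, 441--468.
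\bibitem[K\H{o}szegi and Rabin(2006)]{KR06} K\H{o}szegi, B. and M.~Rabin (2006). A model of reference-dependent preferences. \emph{Quarterly Journal of Economics} 121, 1133--1165.
\bibitem[K\H{o}szegi and Rabin(2009)]{KR09} K\H{o}szegi, B. and M.~Rabin (2009). Reference-dependent consumption plans. \emph{American Economic Review} 99, 909--936.
\bibitem[Lin(2021)]{lin} Lin, S. (2021). Buy it now or later, or not: Loss aversion in advance purchasing. arXiv:2110.14929.
\bibitem[Newey and Powell(1987)]{NP} Newey, W.~K. and J.~L. Powell (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\bibitem[Rivera Mora and Strack(2025)]{RS} Rivera Mora, E. and P.~Strack (2025). Working paper, as described in \citet{AZZ}.
\bibitem[Rosato(2016)]{rosato} Rosato, A. (2016). Selling substitute goods to loss-averse consumers: Limited availability, bargains, and rip-offs. \emph{RAND Journal of Economics} 47, 709--733.
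\bibitem[Zhang and Zhang(2026)]{ZZ} Zhang, Mengxi and Mu Zhang (2026). A note on robust full-surplus extraction with non-expected-utility buyers. arXiv:2612.32731.
\end{thebibliography}

\clearpage
\appendix
\section{Proofs}

Write $a=\lV$, $b=\lM$ and $\varphi(x)=x+bx^+$. The function $\varphi$ is positively homogeneous and subadditive, and its slopes lie in $[1,1+b]$. The expectile solves $\E[\varphi(Y-e(Y))]=0$. It is therefore monotone, and it commutes with adding constants and multiplying by positive constants. By \eqref{eq:expectile}, $e(Y)\ge\E[Y]$, strictly so if $b>0$ and $Y$ is not constant. Moreover,
\begin{equation}\label{eq:lip}
e(Y-Z)\ge e(Y)-(1+b)\E[Z]\qquad\text{for bounded }Z\ge0.
\end{equation}
Indeed, let $x$ be the right side. Then $\E[\varphi(Y-Z-x)]\ge\E[\varphi(Y-x)]-(1+b)\E[Z]\ge e(Y)-x-(1+b)\E[Z]=0$.

\begin{proof}[Proof of Lemma \ref{lem:median}]
Take $T$ bounded. This holds in every round by backward induction, since a uniform bound on later payments gives a uniform bound on $C$. For independent $A,B\ge0$, we have $\E[(A-B)^+]=\int\Pr(A>t)\Pr(B\le t)$. Hence
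\begin{align*}
U(F_1|F_1)&=\mu-p-a\textstyle\int S(1-S),\\
U(F_0|F_1)&=\textstyle\int(s-r)-a\int S(1-s)-b\int_p^\infty r,\\
U(F_1|F_0)&=\mu-p-a\textstyle\int s(1-S)-b\int_0^p(1-r),\\
U(F_0|F_0)&=\textstyle\int(s-r)-a\int s(1-s)-b\int r(1-r).
\end{align*}
Thus $\Delta_i(p)=U(F_1|F_i)-U(F_0|F_i)$ and $P-p=U(F_1|F_1)-U(F_0|F_0)$. Subtracting,
\begin{equation}\label{eq:psd}
\Delta_1(p)-\Delta_0(p)=a\int(S-s)^2+b\int_0^p(1-r)^2+b\int_p^\infty r^2\ \ge0.
\end{equation}
Both functions are continuous, with slopes at most $-1$. Since $s\le S$, we have $\Delta_0(0)\ge0$. So the roots are unique and $0\le N\le C$.

Under plan $\pi$, the gain from buying is $\pi\Delta_1(p)+(1-\pi)\Delta_0(p)$. If $p<N$, it is positive for all $\pi$, and only $\pi=1$ is credible. If $p>C$, it is negative for all $\pi$, and only $\pi=0$ is credible.

If $N\le p\le C$, both pure plans are credible. The function $U(F_\pi|F_\pi)$ is quadratic in $\pi$ with leading coefficient \eqref{eq:psd}, so it is convex. Its largest maximizer on $[0,1]$ is $1$ if $p\le P$ and $0$ otherwise.
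\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expectile}]
Rewrite \eqref{eq:D1} as
\begin{equation}\label{eq:D1b}
\Delta_1(p)=\E[\omega-X]+a\int S(S-s)+\E[\varphi(T-p)].
\end{equation}
Hence $C\ge e(T)$, with equality if $X=\omega$. Since $e(T)\ge\E[T]$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
e(T)\le\E[T]+b\,\E[(T-\E[T])^+]\le\E[T]+b\int r(1-r).
\end{equation}
Also $s(1-s)-S(1-S)\ge-(S-s)$. By \eqref{eq:P}, $P\ge e(T)-a\E[\omega-X]$. Now apply Lemma \ref{lem:median}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
In the spot market she buys exactly when $p_2\le\omega$. Under any spot policy, therefore, $0\le r\le s\le S$. The function $u(t):=S(t)-s(t)=\Pr(\omega>t,\text{ no sale})$ is nonincreasing.

\medskip\noindent\emph{Step 1: for every spot policy, some floor has $C_c\ge C$ and $P_c\ge P$.}
Let $g=\med\{r,1/2,s\}$, the point of $[r,s]$ closest to $1/2$. Then $g$ is nonincreasing, and $g(1-g)$ is at least as large as both $r(1-r)$ and $s(1-s)$. Replacing both $r$ and $s$ by $g$ thus weakly raises every integrand in \eqref{eq:D1} and \eqref{eq:P}.

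Since $0\le g\le S$, there is a $c\in[0,1]$ with $\int f_c=\int g$. On the initial interval where $g>c$, we have $g\ge f_c$. Elsewhere $g\le\min\{S,c\}=f_c$. This single crossing implies that $\int w\,(g-f_c)\ge0$ for every bounded nonincreasing $w$. Taking $w=S$, $w=\one_{[0,p)}$ and $w=g+f_c$ gives
\[
\int Sf_c\le\int Sg,\qquad \int_p^\infty f_c\ge\int_p^\infty g,\qquad \int f_c(1-f_c)\ge\int g(1-g).
\]
So replacing $g$ by $f_c$ again weakly raises $P$, and it weakly raises $\Delta_1(p)$ for every $p$.

\medskip\noindent\emph{Step 2: for every spot policy, some $\kappa$ has $N_\kappa\ge N$.}
Since $h\ge0$ on $[0,1]$, we have $G_\kappa(0)\ge0$, and $G_\kappa$ has slopes at most $-1$. So $N_\kappa$ is well defined. The function $h$ is concave, with $h'(s)=\max\{b(1-2s),-1\}$.

Put $p=N$, and write $\Delta_0(p)-(\mu-p)$ as a single integral. For $t<p$, the integrand is $r-s+as(S-s)-b(1-r)^2$, which increases in $r$. For $t\ge p$, it is $r-s+as(S-s)+br(1-r)$. The integrand is therefore at most
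\[
\begin{cases}
\psi^-(u)=au(S-u)-b(1-S+u)^2&\text{if }t<p,\\
\psi^+(u)=au(S-u)+h(S-u)&\text{if }t\ge p.
\end{cases}
\]
Equality holds if $r=s$ for $t<p$ and $r=\min\{s,\bar c\}$ for $t\ge p$.

Both functions are concave in $u$. The derivative of $\psi^-$ vanishes at $u=\rho(S-2\beta)$. The derivative of $\psi^+$ vanishes at $u=\rho(S-\beta)$, because there $S-u=(aS+b)/(2a+2b)\in[0,1/2]$ and so $h'(S-u)=b(1-2S+2u)$. On $[0,S]$, the two functions are thus maximized at
\[
u^-=\rho(S-2\beta)^+\qquad\text{and}\qquad u^+=\rho(S-\beta)^+\ge u^-,
\]
respectively. Let $v=u(p)$ and $\tilde u(t)=\med\{u^-(t),v,u^+(t)\}$.
\begin{itemize}
\item For $t<p$, we have $u(t)\ge v$. Either $\tilde u=u^-$, or $u^-\le\tilde u\le v\le u$. In both cases $\psi^-(\tilde u)\ge\psi^-(u)$.
\item For $t\ge p$, we have $u(t)\le v$. Either $\tilde u=u^+$, or $u\le v\le\tilde u\le u^+$. In both cases $\psi^+(\tilde u)\ge\psi^+(u)$.
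\end{itemize}
For $\kappa=\min\{1,\beta+v/\rho\}$, we have $S-\tilde u=s_\kappa$. Hence $G_\kappa(N)\ge\Delta_0(N)=0$, which gives $N_\kappa\ge N$.

\medskip\noindent\emph{Step 3: conclusion.}
The numbers $C_c$, $P_c$ and $N_\kappa$ are continuous in their parameters, so the maxima exist. Randomizing in the first stage only averages profits, so fix the first-stage message. If $p_1$ is accepted, then $p_1\le\max\{N,\min\{C,P\}\}$, which is at most the stated value by Steps 1 and 2. If $p_1$ is rejected, profit is $\E[T]\le\mu\le e(\omega)=\min\{C_1,P_1\}$.

Conversely, under the floor $c$ the price $\min\{C_c,P_c\}$ is accepted whenever it is nonnegative, as it is at the maximizing $c$. Band rationing gives $s=s_\kappa$, with $r=s$ below $N_\kappa$ and $r=\min\{s,\bar c\}$ from $N_\kappa$ on. So $\Delta_0(N_\kappa)=G_\kappa(N_\kappa)=0$, and every price below $N_\kappa$ is accepted.
\end{proof}

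\begin{proof}[Proof of Corollary \ref{cor:regimes}]
(i) Take any spot policy with $N\ge\mu$. Then $\int_N^\infty S\le\int_0^N(1-S)$, so
\[
\int(S-s)(1-S)\le\int_0^N(S-s)+\int_N^\infty S\le\int_0^N(1-s)\le\int_0^N(1-r).
\]
By \eqref{eq:D0}, \eqref{eq:P} and $\Delta_0(N)=0$,
\begin{equation}\label{eq:PN}
P-N=b\int_0^N(1-r)-a\int(S-s)(1-S).
\end{equation}
If $a\le b$, this is nonnegative. Then $N\le\min\{C,P\}$, and by Step 1 some floor earns at least $N$. If instead $N<\mu$, the floor $c=1$ earns more than $N$.

(ii) If $b=0$, then \eqref{eq:PN}, which holds for every policy, gives $P\le N$. So $\Pi_2=\max_\kappa N_\kappa$ by Step 2. Here $\beta=0$, $\rho=1/2$, $h=0$ and $s_\kappa=S/2$. Thus $N_\kappa=\mu+\frac a4\int S^2$, and $\int S^2=\E[\min\{\omega,\omega'\}]$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:fixed}]
Without atoms, spot sales at a constant price earn less than $\mu$. By Lemma \ref{lem:median} and the proof of Corollary \ref{cor:regimes}(i), an accepted $p_1\ge\mu$ requires $P\ge\mu$. Let $D=\int S(1-S)>0$. Since $r,s\le S(p_2)$, and both vanish from $H$ on,
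\[
P-\mu\le-\E[(\omega-p_2)^+]+a\,[2HS(p_2)-D].
\]
Let $\bar p$ be the largest $t$ with $S(t)\ge D/(2H)$. If $p_2>\bar p$, the right side is negative. If $p_2\le\bar p$, it is negative whenever $a<\E[(\omega-\bar p)^+]/(2H)$, and this bound is positive because $S(\bar p)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}(i)]
Number the rounds $n=1,\dots,\bar n$, and let $\E_n$ condition on the consumer's history in round $n$. Put $Z_n=(1+a)e_d$ if round $n$ belongs to date $d$. Given the signals so far, the messages carry no information about future signals. Hence $\E_n[\varphi(Z_{n+1}-Z_n)]=0$. Since $\varphi(x)\ge x$, the process $Z$ is a supermartingale. By subadditivity, so is $\varphi(Z_n-p)$ for every constant $p$.

I show by backward induction that a price $p$ accepted with positive probability in round $n$ satisfies $p\le Z_n$. Suppose that she waited instead. Let $\tau$ be the later round in which she buys, and put $\tau=\bar n$ if she never does. Lemma \ref{lem:median}, \eqref{eq:D1b} and $\int S(S-s)\le\E_n[\omega-X]$ give
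\[
0\le\Delta_1(p)\le\E_n\big[(1+a)(\omega-X)+\varphi(T-p)\big].
\]
If she buys later, the bracket is $\varphi(T-p)\le\varphi(Z_\tau-p)$, by the induction hypothesis. If she never buys, it is $(1+a)\omega-p=Z_{\bar n}-p\le\varphi(Z_\tau-p)$. Optional stopping now yields
\[
0\le\E_n[\varphi(Z_\tau-p)]\le\varphi(Z_n-p).
\]
So $p\le Z_n$.

Her payment in the whole game is thus at most the nonnegative supermartingale $Z$ evaluated at a stopping time. Its expectation is at most $\E[Z_1]=\Pi_\infty$.
\end{proof}

The remaining parts use one computation. Suppose that $\omega$ is known, and that waiting leads to a purchase at price $p'$ with probability $1-y$ and to no purchase otherwise. Then \eqref{eq:D1} and \eqref{eq:P} give
\begin{equation}\label{eq:stock}
\begin{aligned}
C&\ge(1-y)p'+y(1+a)\omega,\\
P&=(1-y)p'+y\omega+y(1-y)(a\omega+bp').
\end{aligned}
\end{equation}
Note also that the price $0$ is always accepted. Either $\Delta_0(0)>0$ and so $N>0$, or else $X=\omega$ and $T=0$, and Lemma \ref{lem:expectile} applies.

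\begin{proof}[Proof of Proposition \ref{prop:many}(ii)]
Write $\sigma=k^{-3}$ and $\delta=k^42^{-k}+1/k$.

\medskip\noindent\emph{Step 1: at each date, the walk closes at $0$ with probability at least $1-\delta$.}
Consider the unstopped walk, and let $W$ be its position in ticks. It starts at $k^4$. The process $(1+1/k)^W$ is a positive martingale. So, from any stopping time, the probability of ever climbing $k^2$ ticks is at most $(1+1/k)^{-k^2}\le2^{-k}$. To close by a rise of $1/k$, the walk must make such a climb after its first visit to one of the levels $1,\dots,k^4$. This has probability at most $k^42^{-k}$.

The drift is $-1/(2k+1)$, so the expected number of moves needed to reach $0$ is $k^4(2k+1)\le3k^5$. By Markov's inequality, more than $3k^6$ moves are needed with probability at most $1/k$.

\medskip
Now define
\[
\gamma_m=\frac{aH+1}{k},\qquad \gamma_d=\gamma_{d+1}+\frac2k+\big[(1+a)(1+b)+a\big]H\delta,
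\]
and let $c_d=(1+a)e_d-\gamma_d$. Then $c_d<k$. I prove two claims, at all histories, by backward induction on $d$.
\begin{itemize}
\item[$(A_d)$] At date $d$, she accepts any closing price that is at most $c_d$.
\item[$(B_d)$] If she enters date $d$ without the good and that date's walk closes at $0$, she buys during the walk and pays at least $c_d-2/k$.
\end{itemize}

\noindent\emph{Step 2: $(A_m)$ holds.}
Consider a price $p\le c_m$ in the closing round of date $m$ or in the clearance. Use induction on $p/\sigma$. The price $0$ is accepted. If $p>0$, the next price $p'=p-\sigma$ is accepted when it is offered. Apply \eqref{eq:stock} with $y=1/k$:
\[
\min\{C,P\}\ge p'+\frac1k\Big[(1+a)\omega-\frac{a\omega}{k}-p'\Big]\ge p'+\frac1{k^2}\ge p.
\]
So $p$ is accepted.

\medskip\noindent\emph{Step 3: $(A_d)$ implies $(B_d)$.}
In a round of the walk, let $p$ be the price and $\ell$ the lowest price so far on that date. Then $\ell\le p\le\ell+1/k$. Call the round \emph{safe} if $p=0$ or $\ell+1/k\le c_d$.

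She buys in every safe round. To see this, use backward induction on the number of moves made. In a safe closing round, $p=0$ or $p\le c_d$, so she buys. In any other safe round, both possible next rounds are safe, because $\ell$ cannot rise. Waiting therefore gives $X=\omega$ and $T=p\pm\sigma$. Since $kb\ge1$,
\[
\E[\varphi(T-p)]=\sigma\,\frac{k(1+b)-(k+1)}{2k+1}\ge0.
\]
Thus $p\le e(T)$, and she buys by Lemma \ref{lem:expectile}.

If the walk closes at $0$, there is a first safe round, and she buys in that round or earlier. The opening round is not safe, since $c_d<k$. In each round before the first safe one, $p\ge\ell>c_d-1/k$. The price in the first safe round is at most one tick below the preceding price. So she pays at least $c_d-2/k$.

\medskip\noindent\emph{Step 4: $(B_{d+1})$ implies $(A_d)$.}
Suppose that she waits in the closing round of date $d<m$. Let $I$ indicate the event that the walk of date $d+1$ does not close at $0$. This event is independent of her history, and $\E[I]\le\delta$. By $(B_{d+1})$ and $T\ge0$,
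\[
\omega-X\le HI,\qquad T\ge(1+a)e_{d+1}-\gamma_{d+1}-\frac2k-(1+a)HI.
\]
Conditional on her history, the expectile of $e_{d+1}$ is $e_d$. So \eqref{eq:lip} gives
\[
e(T)-a\E[\omega-X]\ge(1+a)e_d-\gamma_{d+1}-\frac2k-(1+a)(1+b)H\delta-aH\delta=c_d.
\]
Lemma \ref{lem:expectile} yields $(A_d)$.

\medskip
By $(B_0)$ and Step 1, expected profit is at least $\Pi_\infty-\gamma_0-2/k-(1+a)H\delta$. Since $k\delta$ is bounded by an absolute constant, the shortfall is at most $K/k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}(iii)]
Fix $y\in(0,1]$, and put
\[
a'=\min\{a,(1-y)(a+b)\},\qquad x_i=1+a'-a'(1-y)^i.
\]
Then $x_0=1$, $x_i\ge1$, and $x_{i+1}=(1-y)x_i+y(1+a')$. At date $m$, the seller posts $x_j\omega,x_{j-1}\omega,\dots,x_0\omega$ in turn. Between consecutive rounds he withdraws the good permanently with probability $y$.

The last price is accepted. If $x_i\omega$ is accepted, then \eqref{eq:stock} with $p'=x_i\omega\ge\omega$ gives $\min\{C,P\}\ge x_{i+1}\omega$. So all these prices are accepted. At each date $d<m$, the seller posts $x_je_d$, which is accepted by Lemma \ref{lem:expectile} and backward induction. His profit is $x_j\E[e_0]$.

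If $b>0$, the choice $y=b/(a+b)$ gives $a'=a$ and the stated formula. If $b=0$, let $j\to\infty$ and then $y\to0$. In both cases $x_j$ approaches $1+a$. Together with part (i), this shows that the supremum is $\Pi_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flex}]
I show by backward induction that equilibrium play from any round of date $d$ has $X=\omega$ and expected payment $e_d$, and that the payment equals $e_d$ almost surely if $b>0$.

In the last round the seller charges $\omega$ if $\omega>0$. If $\omega=0$, the outcome is $(0,0)$ at any price.

In an earlier round, the induction hypothesis shows that waiting gives $X=\omega$ and $e(T)=e_d$, whichever price was refused. By Lemma \ref{lem:expectile}, she accepts exactly the prices $p\le e_d$. A refused price earns $\E[T]\le e(T)=e_d$. So posting $e_d$ is optimal, and every optimal choice earns $e_d$. If $b>0$, a refused price is optimal only when $T=e_d$ almost surely. This completes the induction.
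\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:commit}]
Part (i) follows from Propositions \ref{prop:many} and \ref{prop:flex}.

For (ii), flexibility earns $e=e(\omega)$. If $a=0$, Proposition \ref{prop:many}(i) shows that commitment earns no more. If $a>0=b$, then $e=\mu$ and Corollary \ref{cor:regimes}(ii) applies.

Let $a,b>0$. Then $e>\mu$, so the first inequality in \eqref{eq:jensen} is strict for $T=\omega$, and $P_1>e$. Also $S(e)<1=S(0)$. Choose $c\in(S(e),1)$ close enough to $1$ that $P_c>e$. Since $f_c=S$ on $[e,\infty)$, this floor has $\Delta_1(e)=a\int S(S-c)^+$, which is positive by right-continuity of $S$ at $0$. Hence $\min\{C_c,P_c\}>e$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:gradual}]
Write $q=i/J$. At dates $1,\dots,m-1$, let the posterior of $H$ follow a symmetric random walk on $\{0,1/J,\dots,1\}$, absorbed at both ends. Reveal $\omega$ at date $m$.

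The expectile of a fair two-point lottery is the average that puts weight $w=(1+b)/(2+b)$ on the larger outcome. It is therefore at least the average that puts weight $w$ on the upward move. By iteration, $e_0/H$ is at least the probability that a walk with upward probability $w$ is absorbed at $1$ by date $m-1$. By the gambler's ruin formula, the limit of this probability as $m\to\infty$ is at least $1-(1+b)^{-i}$. Take $i$ and $J$ large with $i/J=q$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:necessary}]
Consider type $H$ after any history of messages up to round $n$, with current price $p$. Let $V_n$ be the conditional expectation of $(1+a)X-T$ under her PPE behavior from that round on. If waiting leads to a purchase with probability $x$ and to expected payment $\bar t$, its value in the same terms is $V_n^{w}=(1+a)Hx-\bar t$. This is the conditional expectation of $V_{n+1}$, or $0$ in the last round. Since $b=0$,
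\[
C=(1+a)H-V_n^{w},\qquad \min\{C,P\}\ge(1-x)H+\bar t\ge H-V_n^{w}.
\]
If she buys, then $p\le C$, so $V_n=(1+a)H-p\ge V_n^{w}$. If she waits, then $p>\min\{C,P\}$, so $V_n=V_n^{w}\ge H-p$. Thus $V$ is a nonnegative supermartingale that dominates $H-p$ in every round.

Let $x_L$ be type $L$'s purchase probability, and let $t_L,t_H$ be the expected payments of the two types. By Proposition \ref{prop:many}(i), $t_L\le(1+a)Lx_L$. Under a blind policy both types face the same message process. Stopping $V$ at type $L$'s purchase round therefore gives
\[
(1+a)H-t_H\ge\E[V_1]\ge Hx_L-t_L\ge[H-(1+a)L]\,x_L.
\]
Here $\Pi_\infty=(1+a)\mu$. Profit falls short of it by at least
\[
q\,[H-(1+a)L]\,x_L+(1-q)(1+a)L\,(1-x_L),
\]
which is at least the stated minimum.
\end{proof}

\end{document}
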